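# Halving the Learning Rate Makes Greedy Rate-Optimal in Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian $k$-armed bandit with horizon $T$ when $k\ge\sqrt T$. Bayati, Hamidi, Johari and Khosravi showed that a subsampled greedy algorithm is rate-optimal here for Bernoulli rewards. For Gaussian rewards their bound is $\tilde O(T^{2/3})$, while $\tilde O(\sqrt T)$ is achievable. We ask whether this loss comes from choosing greedily or from estimating with the sample mean, and we show that it comes from the sample mean. If the learning rate $1/n$ of the running average is replaced by $1/(2n-1)$, Greedy has regret $O(\sqrt T\log T)$ for any nondegenerate noise of finite variance. It uses no bonus, no randomized choice and no knowledge of the noise level. For Gaussian rewards, no learning-rate schedule improves on this by more than a constant factor. More generally, for learning rates $\sim a/n$ and a prior with tail exponent $\beta$, the best regret is $T^{1-1/\rho}$ up to a logarithm, where $\rho=\max\{2,\beta+1,1/a,\beta+2a\}$. For every $\beta\ne1$, an open interval of values of $a$ makes Greedy optimal among all policies up to a constant factor.

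*Key words:* greedy algorithms, learning rate, free exploration, many-armed bandit

## 1. Introduction

A decision-maker with many alternatives and few trials often takes the one that looks best so far. Bayati et al. (2020) showed that this can be a sound policy. Suppose that there are $k\ge\sqrt T$ arms, with means drawn from a prior such as the uniform distribution on $[0,1]$. Greedy loses good arms to bad luck, but it has others to fall back on, an effect they call *free exploration*. For Bernoulli rewards, Greedy on a random subsample of arms has Bayesian regret $\tilde O(\sqrt T)$. This is *rate-optimal*, meaning optimal up to logarithmic factors.

Bernoulli arms with mean near $1$ are almost noiseless. When the best arms are noisy, as with Gaussian rewards, the guarantee weakens to $\tilde O(T^{2/3})$, whereas subsampled UCB achieves $O(\sqrt T\log^2T)$. It is tempting to read this gap as the price of not exploring.

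Greedy, however, consists of a choice rule and an estimator. After the $n$-th reward $X_n$ of an arm, it updates that arm's estimate by
$$Q_n=Q_{n-1}+\alpha_n(X_n-Q_{n-1}) \tag{1.1}$$
with $\alpha_n=1/n$. This choice minimizes variance. Free exploration depends on a different quantity, the probability that the estimate of a good arm *never* falls far below its mean. So which learning rate should a greedy decision-maker use?

Our first result (§3) is that it should be half the usual one. With $\alpha_n=1/(2n-1)$, which we call the *half-step* schedule, each $Q_n$ is still an unbiased weighted average of the rewards, and the regret falls to $O(\sqrt T\log T)$. For Gaussian rewards we prove a matching lower bound for every schedule, including schedules tuned to the horizon and the prior.

The mechanism is analyzed in §4. Under the half-step schedule the estimation error is of order $M_n/\sqrt n$, where $M_n$ is a random walk whose variance grows only like $\log n$. This walk rarely changes sign, and a fraction of order $1/\sqrt{\log T}$ of the arms are overestimated throughout the horizon. For these arms the error acts as a confidence bonus of nearly the right size. Larger learning rates erase this bonus too soon, and smaller ones keep it too long. The resulting phase transition is at $\alpha_n\sim1/(2n)$, and the sample mean lies on one side of it.

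In §5 we find the full phase diagram for priors with any tail exponent $\beta$. When $\beta\neq1$, a suitable learning rate removes every logarithmic factor. We also treat fixed instances and an estimator that is not of the form (1.1).

### 1.1. Related Work

The closest work is Bayati et al. (2020). We use their model, and our generic upper bound refines their reduction of regret to the survival probability of one arm. Jedor et al. (2021) gave frequentist bounds for sample-mean Greedy, and Li et al. (2023) analyzed it through boundary-crossing times in ranking and selection. Two recent variants concern Bernoulli rewards. Overman and Bayati (2026) randomize the choice rule, and Zhou et al. (2026) add optimistic pseudo-observations when the number of arms is fixed. We have not found an earlier analysis of the learning rate in this problem.

Bandits with infinitely many arms go back to Berry et al. (1997). Bonald and Proutière (2013) and Chan and Hu (2018) found sharp constants when rewards cannot exceed the best mean. For noisy best arms, the best published bounds we know of are those for UCB-F (Wang et al. 2009) and subsampled UCB. Table 1 compares ours with them. Carpentier and Valko (2015) identified the $\sqrt T$ barrier caused by noise, in a minimax analysis of simple regret.

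Rates of the form $a/(n-1+a)$ are standard (George and Powell 2006), and $a=1/2$ is a classical threshold for the accuracy of stochastic approximation (Chung 1954). The persistence exponent of polynomially weighted random walks is due to Aurzada and Baumgarten (2011) and Denisov et al. (2018). Our Lemma 4.3 is a non-asymptotic version with drift, and its proof starts from the optional-stopping identity used in the latter paper.

The idea that slow adaptation protects alternatives from early bad luck appears in work on the hot stove effect (Denrell and March 2001). Shteingart et al. (2013) found that people overweight first outcomes. A perturbation that is drawn once and then kept drives exploration in ensemble methods (Lu and Van Roy 2017, Osband et al. 2018). Here the early rewards supply that perturbation.

## 2. Problem Setting and Notation

*Time and arms.* There are $T$ periods and $k$ arms, and $T$ is known. The means $\mu_i$ are drawn independently from a prior $\Gamma$ on $[0,1]$. We write $\Delta_i=1-\mu_i$ and $L=\log T$. Symbols without an arm index refer to a generic arm.

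**Assumption 2.1.** The prior is $\beta$-regular: $c_0x^\beta\le\mathbb P[\Delta\le x]\le C_0x^\beta$ for all $x\in(0,1]$, where $\beta,c_0,C_0>0$.

*Rewards.* Given the means, arm $i$ has i.i.d. rewards $X_{i,n}=\mu_i+Z_{i,n}$, $n\ge1$, independent across arms. Their law $P_{\mu_i}$ has mean $\mu_i$. *Gaussian rewards* means $P_\mu=\mathcal N(\mu,1)$.

**Assumption 2.2.** There is $p_0>0$ such that $\mathbb E_\mu Z^2\le1$ and $\mathbb E_\mu Z^+\ge p_0$ for every $\mu$.

**Assumption 2.3.** For every $\mu$ and $t$, $\mathbb E_\mu e^{tZ}\le e^{t^2/2}$.

The condition on $Z^+$ is the one that Bayati et al. use to verify their upward-looking property, imposed here for all $\mu$. It holds for any nondegenerate additive noise.

*Estimates.* A *schedule* is a deterministic sequence with $\alpha_1=1$ and $\alpha_n\in[0,1)$ for $n\ge2$. Put $u_0=0$ and
$$u_n=\prod_{j=2}^n\frac1{1-\alpha_j},\qquad w_n=u_n-u_{n-1}=\alpha_nu_n,\qquad M_n=\sum_{j\le n}w_jZ_j,\qquad V_n=\sum_{j\le n}w_j^2 .$$
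Then (1.1) gives $Q_n=\mu+M_n/u_n$. The *harmonic schedule* with parameter $a>0$ is $\alpha_n=a/(n-1+a)$. It is the sample mean for $a=1$ and the half-step schedule for $a=1/2$. With $\kappa=(2a-1)^+$, it satisfies
$$u_n\asymp n^a,\qquad w_n\asymp n^{a-1},\qquad V_n\asymp\begin{cases}n^{\kappa},&a\ne1/2,\\ \log(n+1),&a=1/2.\end{cases}$$

*Policy.* We study the following algorithm.

> **Algorithm 1: Greedy$(\alpha,m)$**
>
> 1. Select $m\le\min(k,T)$ arms at random and pull each once.
> 2. In every later period, pull a selected arm with the largest current estimate, and update its estimate by (1.1).

*Goal.* Let $N_i$ be the number of pulls of arm $i$. The Bayesian regret, and the regret relative to the value $1$, are
$$\mathrm{BR}_{T,k}=\mathbb E\sum_i\big(\max_{j\le k}\mu_j-\mu_i\big)N_i,\qquad \overline{\mathrm{BR}}=\mathbb E\sum_i\Delta_iN_i .$$
By Lemma C.1,
$$0\le\overline{\mathrm{BR}}-\mathrm{BR}_{T,k}\le CTk^{-1/\beta}. \tag{2.1}$$

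All regret bounds are asserted for $T\ge T_0$. The positive constants $c,C,T_0$, and those implicit in $\asymp$, depend only on $a,\beta,c_0,C_0,p_0$ and may change from line to line.

## 3. Lower Bound and an Optimal Learning Rate

In this section $\beta=1$, which includes the uniform prior. Proofs are in Appendix A.

### 3.1. Lower Bound

**Theorem 3.1.** *Let the prior be $1$-regular, let rewards be Gaussian, and let $k\ge\sqrt T$. For every $m$ and every schedule $\alpha$,*
$$\mathrm{BR}_{T,k}(\mathrm{Greedy}(\alpha,m))\ge c\sqrt T\log T .$$
*The constants do not depend on the schedule, which may be tuned to $T$, $k$ and $\Gamma$.*

The idea is that good arms survive a range of sample sizes only if $V_n$ stays nearly constant over that range. Hardy's inequality, $\sum_{n\le N}(u_n/n)^2\le4V_N$, then limits the growth of $u_n$, and hence the speed at which mediocre arms are discarded. The critical weights in that inequality are $w_n=n^{-1/2}$, which is the order of the half-step weights.

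### 3.2. An Optimal Learning Rate

**Theorem 3.2.** *Let the prior be $1$-regular and let Assumption 2.2 hold. With $\alpha_n=1/(2n-1)$,*
$$\mathrm{BR}_{T,k}(\mathrm{Greedy}(\alpha,m))\le C\Big(\frac{T\sqrt{\log T}}{m}+m\log^{3/2}T\Big).$$
*In particular, if $k\ge\sqrt T$ and $m=\lceil\sqrt{T/\log T}\rceil$, the regret is at most $C\sqrt T\log T$.*

Subgaussian tails are not needed. Moreover, adding a constant to all rewards, or multiplying them by a positive constant, does not change the algorithm's choices.

**Remark 3.3.** Bernoulli rewards violate Assumption 2.2. The half-step schedule has regret $O(\sqrt T\log T)$ for them too, with $m=\lceil\sqrt T/\log T\rceil$.

## 4. Greedy with a Harmonic Learning Rate

We first bound the regret from both sides by crossing times of a single arm (§4.1). We then estimate these times (§4.2) and derive the phase transition (§4.3). The lemmas are proved in Appendix B.

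### 4.1. General Bounds on the Bayesian Regret of Greedy

Let $Q_{i,n}$ be the estimate computed from the first $n$ rewards of arm $i$, whether or not they are all observed. Define
$$\tau_i(\theta)=\inf\{n\ge1:Q_{i,n}\le\theta\}.$$
The next two lemmas hold for any estimator that uses only the arm's own rewards. The index $i$ ranges over the selected arms.

**Lemma 4.1.** *On every sample path and for every $\theta$, either $N_i\le\tau_i(\theta)$ for all $i$, or $N_i\ge\tau_i(\theta)$ for all $i$.*

**Lemma 4.2.** *For all $\delta,\varepsilon>0$ and $\theta\in\mathbb R$,*
$$\overline{\mathrm{BR}}\le T\delta+2T\int_0^1e^{-m\,\mathbb P[\tau(1-x)>T]}\,dx+m\,\mathbb E\big[\Delta\,\big(T\wedge\tau(\mu+\Delta/2)\big);\Delta>\delta\big], \tag{4.1}$$
$$\overline{\mathrm{BR}}\ge\varepsilon\Big(\mathbb E\Big[T\wedge\sum_i\tau_i(\theta)\Big]-m\,\mathbb E\big[T\wedge\tau(\theta);\Delta\le\varepsilon\big]\Big). \tag{4.2}$$

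### 4.2. Keeping Good Arms and Discarding Bad Ones

For $0\le n\le\infty$, let $s_n(x)$ be the probability, given $\mu$, that $Q_j>\mu+x$ for all $1\le j\le n$. Thus $s_0\equiv1$, and $s_\infty(-\delta)$ corresponds to the quantity $q_{\mu-\delta}(\mu)$ of Bayati et al.

In the next two lemmas the schedule is harmonic and Assumption 2.2 holds. If $a\ne1/2$, Assumption 2.3 holds as well. All bounds are uniform in $\mu$.

**Lemma 4.3.** *For $\delta\in[0,1]$ and integers $n\ge1$ with $n\delta^2\le1$, we have $s_n(-\delta)\asymp V_n^{-1/2}$. For $\delta\in(0,1]$,*
$$s_\infty(-\delta)\asymp\begin{cases}1,&a<1/2,\\ \log^{-1/2}(2/\delta),&a=1/2,\\ \delta^{2a-1},&a>1/2.\end{cases}$$

Given $\mu$, the number $V_n^{-1/2}$ is the correlation between $X_1$ and $Q_n$. An arm therefore survives in proportion to how well its estimate remembers the first reward. The next lemma gives the cost of that memory.

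**Lemma 4.4.** *For $x\in(0,1]$,*
$$\mathbb E_\mu\big[T\wedge\tau(\mu+x)\big]\le C\begin{cases}x^{-1/a},&a<1/2,\\ x^{-2}\sqrt{\log T},&a=1/2,\\ x^{-\max(1,\,3-2a)},&a>1/2.\end{cases}$$

### 4.3. A Phase Transition at One Half

**Theorem 4.5.** *Let Assumptions 2.1–2.3 hold with $\beta=1$, let $k\ge\sqrt T$, and let the schedule be harmonic with $a\ne1/2$. Put*
$$\gamma(a)=\max\Big\{1-a,\ \frac{2a}{2a+1}\Big\}>\frac12 .$$
*Then $\mathrm{BR}_{T,k}\ge cT^{\gamma(a)}$ for every $m$. If $k\ge T^{\gamma(a)}$, some $m$ gives $\mathrm{BR}_{T,k}\le CT^{\gamma(a)}$.*

So $a=1/2$ is the only rate-optimal harmonic schedule, and the exponent $2/3$ of the sample mean is the point $a=1$ on this curve. The theorem follows from Theorem 5.2 below and (2.1).

## 5. Generalizations

We extend the results to general priors (§5.1), fixed instances (§5.2) and another unbiased estimator (§5.3). Proofs are in Appendix D.

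### 5.1. General $\beta$-regular Priors

We begin with the benchmark for arbitrary policies. These rates are familiar (Wang et al. 2009, Carpentier and Valko 2015, Bayati et al. 2020), and we include a short proof for a fixed prior.

**Proposition 5.1.** *Under Assumption 2.1, every policy has $\overline{\mathrm{BR}}\ge cT^{\beta/(\beta+1)}$. With Gaussian rewards, every policy also has $\overline{\mathrm{BR}}\ge c\sqrt T$.*

**Theorem 5.2.** *Let Assumptions 2.1–2.3 hold, let the schedule be harmonic, and put*
$$\rho=\max\{2,\ \beta+1,\ 1/a,\ \beta+2a\}.$$

*(a) If $a\ne1/2$ and $m=\lceil T^{(\beta+\kappa)/\rho}\rceil\le k$, then $\overline{\mathrm{BR}}\le CT^{1-1/\rho}\log T$. The logarithm can be removed if exactly one of the four terms attains the maximum.*

*(b) If $a=1/2$, the half-step bounds in Table 1 hold whenever $k$ is at least the subsample size listed there. Assumption 2.3 is not needed for this part.*

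*(c) If rewards are Gaussian or $\rho>2$, then $\overline{\mathrm{BR}}\ge cT^{1-1/\rho}$ for every $m$.*

By (2.1), the upper bounds also hold for $\mathrm{BR}_{T,k}$. So does the lower bound once $k\ge CT^{\beta/\rho}$.

**Table 1.** Orders of regret, with $L=\log T$. The UCB-F bounds were proved for bounded rewards.

| | $\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| Lower bound for all policies (Gaussian) | $\sqrt T$ | $\sqrt T$ | $T^{\beta/(\beta+1)}$ |
| UCB-F | $\sqrt T\,L$ | $\sqrt T\,L^2$ | $T^{\beta/(\beta+1)}L$ |
| Half-step Greedy | $\sqrt{TL}$ | $\sqrt T\,L$ | $T^{\beta/(\beta+1)}L^{1/(\beta+1)}$ |
| Its subsample size, rounded up | $\sqrt L\,(T/L)^{\beta/2}$ | $\sqrt{T/L}$ | $\sqrt L\,(T/L)^{\beta/(\beta+1)}$ |
| Greedy with the best $a$ | $\sqrt T$ | $\sqrt T\,L$ | $T^{\beta/(\beta+1)}$ |
| Values of $a$ that attain this | $\frac12<a<1-\frac\beta2$ | $a=\frac12$ | $\frac1{\beta+1}<a<\frac12$ |

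For $\beta\ne1$, Greedy thus matches the lower bound for all policies up to a constant. The interval of optimal learning rates shrinks to the point $1/2$ as $\beta\to1$.

### 5.2. Fixed Instances

The half-step schedule needs only polylogarithmically many good arms, and no prior.

**Theorem 5.3.** *Fix $k\le T$ arms with means in $[0,1]$, each satisfying the inequalities of Assumption 2.2. Let $d_i=\max_j\mu_j-\mu_i$, and let $k_\varepsilon$ count the arms with $d_i\le\varepsilon$. For every $\varepsilon\ge0$, half-step Greedy on all $k$ arms satisfies*
$$\sum_id_i\,\mathbb EN_i\le T\exp\Big(-\frac{c\,k_\varepsilon}{\sqrt{\log T}}\Big)+2\varepsilon T+C\sum_{i:\,d_i>2\varepsilon}\frac{\sqrt{\log T}}{d_i}.$$

For the sample mean with subgaussian noise, the corresponding first term in Jedor et al. (2021) is $T\exp(-k_\varepsilon\varepsilon^2/2)$.

Good arms can also be created by duplication. List each arm of an ordinary bandit $\lceil c^{-1}\log^{3/2}T\rceil$ times, with a separate estimate for each copy. If the list has at most $T$ entries, taking $\varepsilon=0$ gives regret at most $1+C\sum_{d_i>0}\log^2T/d_i$.

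### 5.3. An Estimator Outside the Recursion

Theorem 3.1 is a limit of the recursion (1.1), and greedy choice can pass it by storing the first reward separately. Let $r_n=\sqrt{\log\log(n+15)/n}$ and $\lambda_n=\min(1,Ar_n)$. Define $Q_1=X_1$ and
$$Q_n=\lambda_nX_1+(1-\lambda_n)\frac{X_2+\dots+X_n}{n-1},\qquad n\ge2 .$$

**Proposition 5.4.** *Let Assumptions 2.1–2.3 hold with $\beta=1$, and let $k\ge\sqrt T$. There is $A=A(p_0)$ such that Greedy with this unbiased estimator and $m=\lceil\sqrt{T/(\log T\log\log T)}\rceil$ has*
$$\mathrm{BR}_{T,k}\le C\sqrt{T\log T\log\log T}.$$

## 6. Conclusion

With many arms, greedy choice is rate-optimal even when the best arms are noisy, provided that its estimates forget early rewards at the right speed. Halving the learning rate achieves this for every tail exponent of the prior. For Gaussian rewards and a $1$-regular prior, it is the best schedule up to a constant.

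These results concern orders of growth. We have not optimized constants or run simulations, so the horizon at which the half-step schedule overtakes the sample mean is unknown. It is also open whether slower least-squares updates give a similar gain in contextual bandits, where Lemma 4.1 does not apply.

## Appendix A. Proofs of §3

These proofs use the lemmas of §4, which are proved independently in Appendix B. The named inequalities are stated in Appendix C.

### A.1. Proof of the Lower Bound

Rewards are Gaussian and the schedule is arbitrary. Put $I_n=\min_{1\le j\le n}M_j/u_j$ and $I_0=+\infty$. Then $s_n(x)=\mathbb P[I_n>x]$, which does not depend on $\mu$.

Adding $x$ to $Z_1,\dots,Z_n$ adds $x$ to $I_n$, and changes their joint law by at most $|x|\sqrt n$ in total variation. Hence
$$|s_n(y+x)-s_n(y)|\le|x|\sqrt n. \tag{A.1}$$

The following lemma compares the cost of screening arms against a threshold with the probability of passing the screen.

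**Lemma A.1.** *There is an absolute constant $c>0$ such that for every schedule, every $N\ge0$ and every $b\in\mathbb R$,*
$$H_N(b):=\sum_{n=0}^N\ \sup_{0\le x\le1}x^2s_n(b+x)\ \ge\ c\,s_N(b)\log^2(N+2).$$

*Proof.* The term $n=0$ gives $H_N(b)\ge1$. We may therefore assume that $N$ exceeds a large absolute constant and that $s_N(b)\ge\log^{-2}N$. Write $g_n=s_n(0)>0$, and let $\bar\Phi$ be the standard normal tail function.

*Step 1: doubling the variance removes a fixed fraction of the survivors.* By Harris's inequality,
$$\mathbb P\big[I_j>0,\ M_j\ge t\sqrt{V_j}\big]\ge\bar\Phi(t)\,g_j. \tag{A.2}$$
The sequence $(M_l)$ is distributed as Brownian motion sampled at the times $(V_l)$. For $1\le j\le n$, the reflection principle shows that $\min_{j\le l\le n}(M_l-M_j)>-\sqrt{V_j}$ with probability at least $c\sqrt{V_j/V_n}$. Combined with (A.2) for $t=1$, this gives $g_j\sqrt{V_j}\le Cg_n\sqrt{V_n}$.

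Also $g_{j-1}\le2g_j$, because $Z_j>0$ with probability $1/2$. Stopping $M$ when it first becomes nonpositive, we obtain
$$\mathbb E[M_n^2;I_n>0]\le\sum_{j\le n}w_j^2g_{j-1}\le Cg_n\sqrt{V_n}\sum_{j\le n}\frac{w_j^2}{\sqrt{V_j}}\le C_1g_nV_n .$$
Given $I_n>0$, we thus have $M_n\le\sqrt{2C_1V_n}$ with probability at least $1/2$. If $N>n$ and $V_N\ge2V_n$, the independent increment $M_N-M_n$ then makes $M_N\le0$ with probability at least $\bar\Phi(\sqrt{2C_1})$. So there is an absolute $\zeta\in(0,1)$ such that
$$V_N\ge2V_n\quad\Longrightarrow\quad g_N<(1-\zeta)^2g_n. \tag{A.3}$$

*Step 2: the case $b=0$.* Since $H_N(0)$ is nondecreasing in $N$, we may replace $N$ by a maximizer of $g_n\log^2n$ over $1\le n\le N$. As before, we may assume that this new $N$ is large and that $g_N\ge\log^{-2}N$.

Let $n_0=\lceil N^{1-\zeta}\rceil$ and $V=V_{n_0}$. Maximality gives $g_N\ge(1-\zeta)^2g_{n_0}$, so $V_N<2V$ by (A.3). By (A.2) with $t=2$ and the reflection principle, the event
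$$G=\{I_{n_0}>0,\ \ M_j>\sqrt V\text{ for all }n_0\le j\le N\}$$
has probability at least $2c_1g_{n_0}\ge2c_1g_N$, with $c_1$ absolute.

Put $x_0=N^{-1/2+\zeta/4}$. By (A.1),
$$\mathbb P[0<I_{n_0}\le x_0]\le2N^{-\zeta/4}\le c_1g_N .$$
For $n_0\le n\le N$, put $x_n=\min(x_0,\sqrt V/u_n)$. Since $u$ is nondecreasing, $I_n>x_n$ on $G\cap\{I_{n_0}>x_0\}$. Therefore $s_n(x_n)\ge c_1g_N$.

Let $n_1=\lceil x_0^{-2}\rceil=\lceil N^{1-\zeta/2}\rceil\ge n_0$. Hardy's inequality gives
$$\sum_{n_1<n\le N}\frac1{n^2x_n^2}\le\frac1{n_1x_0^2}+\frac1V\sum_{n\le N}\frac{u_n^2}{n^2}\le1+\frac{4V_N}V\le9 .$$
By Cauchy–Schwarz,
$$\sum_{n_1<n\le N}x_n^2\ge\frac19\Big(\sum_{n_1<n\le N}\frac1n\Big)^2\ge c\log^2N .$$
Hence $H_N(0)\ge cg_N\log^2N$.

*Step 3: the case $|b|\le N^{-1/3}$.* Let $N'=\lfloor N^{1/6}\rfloor$. By (A.1),
$$H_N(b)\ge H_{N'}(0)-N^{-1/12}\ge\tfrac12H_{N'}(0),\qquad g_{N'}\ge s_N(b)-N^{-1/4}\ge\tfrac12s_N(b).$$
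The claim follows from Step 2 applied to $N'$.

*Step 4: the case $|b|>N^{-1/3}$.* Put $x=N^{-2/5}\le|b|/2$ and $\sigma=|b|/(4\sqrt{\log N})$. Let $J$ be the set of $j\le N$ for which $M_j/u_j$ has standard deviation at least $\sigma$. For $j\notin J$, the probability that $M_j/u_j\in(b,b+x]$ is at most $\mathbb P[|M_j/u_j|\ge|b|/2]\le2N^{-2}$. Applying Nazarov's inequality to the coordinates in $J$ gives
$$\mathbb P[b<I_N\le b+x]\le\frac2N+\frac x\sigma\big(\sqrt{2\log N}+2\big)\le CN^{-1/15}\log N\le\tfrac12s_N(b).$$
Hence $H_N(b)\ge Nx^2s_N(b+x)\ge\frac12N^{1/5}s_N(b)$. ∎

*Proof of Theorem 3.1.* By (2.1), it suffices to bound $R=\overline{\mathrm{BR}}$. If $m=1$, then $R=T\,\mathbb E\Delta$. So let $m\ge2$, and label the selected arms $1,\dots,m$.

Give the $(n+1)$-th pull of arm $i$ the *priority* $\mu_i+I_{i,n}$. No unmade pull has a strictly higher priority than a pull that is made. Indeed, suppose that a pull of arm $i$ with priority $\theta$ is made, and a pull of arm $j$ with higher priority is not. Then $N_i>\tau_i(\theta)$ and $N_j<\tau_j(\theta)$, contradicting Lemma 4.1. Almost surely, different arms have no finite priority in common.

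For $0\le n<T$, let $1+b_n$ be the $(T-n)$-th largest priority among all pulls of arms $2,\dots,m$, counted with multiplicity. The sequence $\mathbf b=(b_n)$ is nondecreasing, may reach $+\infty$, and is independent of arm $1$. Arm $1$ receives its $(n+1)$-th pull exactly when fewer than $T-n$ pulls of other arms have higher priority. Thus, almost surely,
$$N_1>n\iff I_{1,n}>b_n+\Delta_1 .$$
The same description holds for each arm, so the pairs $(\Delta_i,N_i)$ are identically distributed.

For each $N<T$ with $b_N$ finite, Lemma C.1(i) and Lemma A.1 give
$$\mathbb E[\Delta_1N_1\mid\mathbf b]\ge\sum_{n\le N}\mathbb E\big[\Delta_1\,s_n(b_N+\Delta_1)\mid\mathbf b\big]\ge cH_N(b_N)\ge c\,s_N(b_N)\log^2(N+2).$$
If $b_N=+\infty$, then $N\ge1$ and $s_N(b_N)=0$. Divide by $\log^2(N+2)$, sum over $N<T$ and take expectations:
$$\mathbb E\sum_{N<T}s_N(b_N)\le\frac{CT}{\log^2T}\cdot\frac Rm .$$
Arms with $\Delta_i>2R/T$ receive at most $T/2$ pulls in expectation. Therefore
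$$\frac T2\le m\,\mathbb E\Big[N_1;\Delta_1\le\frac{2R}T\Big]\le m\,\frac{2C_0R}T\ \mathbb E\sum_{N<T}s_N(b_N)\le\frac{CR^2}{\log^2T}. \qquad∎$$

### A.2. Proof of the Upper Bound

*Proof of Theorem 3.2.* We allow any $\beta$, for later use. An arm with $\Delta\le x$ and $\tau(\mu)>T$ has $\tau(1-x)>T$. So Lemma 4.3 gives $\mathbb P[\tau(1-x)>T]\ge cx^\beta/\sqrt L$. Substituting this and Lemma 4.4 in (4.1),
$$\overline{\mathrm{BR}}\le T\delta+CT\big(\sqrt L/m\big)^{1/\beta}+Cm\sqrt L\ \mathbb E[\Delta^{-1};\Delta>\delta]. \tag{A.4}$$
For $\beta=1$, take $\delta=1/T$ and apply Lemma C.1(iii). ∎

*Proof of Remark 3.3.* Let $\Delta\le\delta\le1/2$ and $n=\lceil2/\delta\rceil$. With probability at least $c$, the first $n$ rewards all equal $1$, and then $M_1,\dots,M_n\ge0$. The noise variance is at most $\delta$. By the Hájek–Rényi inequality, the probability that $M_j-M_n\le-\delta u_j$ for some $j>n$ is at most $\delta^{-1}\sum_{j>n}\alpha_j^2\le1/2$. Thus $s_\infty(-\delta)\ge c$, and taking $\delta=x/2$ gives $\mathbb P[\tau(1-x)>T]\ge cx$.

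Inequality (B.3) below uses only the variance bound, and gives $\mathbb E_\mu[T\wedge\tau(\mu+x)]\le1+4V_T/x^2\le CL/x^2$. Now (4.1) with $\delta=1/T$ yields $\overline{\mathrm{BR}}\le C(T/m+mL^2)$. ∎

## Appendix B. Proofs of §4

### B.1. The General Bounds

*Proof of Lemma 4.1.* Suppose that $N_i>\tau_i(\theta)$. Pull number $\tau_i(\theta)+1$ of arm $i$ is a greedy pull, made when its estimate is at most $\theta$. At that moment every estimate is at most $\theta$. So every arm $j$ has already been pulled at least $\tau_j(\theta)$ times. ∎

*Proof of Lemma 4.2.* Let $D=1-\max_i\min_{n\le T}Q_{i,n}$. If $\Delta_i>2D$, then $\theta=\mu_i+\Delta_i/2<1-D$, so some arm $j$ has $\tau_j(\theta)>T\ge N_j$. Lemma 4.1 then gives $N_i\le T\wedge\tau_i(\theta)$. The arms with $\Delta_i>\max(\delta,2D)$ are therefore covered by the last term of (4.1).

The other arms contribute at most $T\delta+2T\min(D^+,1)$. Since $\mathbb P[D\ge x]=(1-\mathbb P[\tau(1-x)>T])^m$, this proves (4.1).

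For (4.2), each alternative of Lemma 4.1 implies
$$\sum_{i:\,\Delta_i>\varepsilon}N_i\ \ge\ \Big(T\wedge\sum_i\tau_i(\theta)\Big)-\sum_{i:\,\Delta_i\le\varepsilon}\big(T\wedge\tau_i(\theta)\big).$$
In the first alternative, use $\sum_iN_i=T$. In the second, use $\tau_i(\theta)\le N_i\le T$. Multiply by $\varepsilon$ and take expectations. ∎

### B.2. The Single-Arm Estimates

In this subsection $\mu$ is fixed and $\tau_0=\tau(\mu)$.

*Proof of Lemma 4.3. Upper bound.* If $a<1/2$, then $V_n$ is bounded and there is nothing to prove. Let $a\ge1/2$. Put $W_n=M_n+\delta u_n$, $\tau=\tau(\mu-\delta)=\inf\{n\ge1:W_n\le0\}$ and $s_n=s_n(-\delta)$.

The Marcinkiewicz–Zygmund and Jensen inequalities give
$$\mathbb EM_n^+=\tfrac12\mathbb E|M_n|\ge c\sqrt{V_n}\,\mathbb E|Z|\ge c\sqrt{V_n}.$$
On $\{\tau>n\}$ we have $W_n\ge M_n^+$. Harris's inequality and optional stopping therefore yield
$$c\sqrt{V_n}\,s_n\le\mathbb E[W_n;\tau>n]=\delta\sum_{j\le n}w_js_{j-1}+\mathbb E[-W_\tau;\tau\le n]. \tag{B.1}$$
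Because $W_{\tau-1}\ge0$, we have $0\le-W_\tau\le w_\tau|Z_\tau|$.

If $a=1/2$, the first term on the right of (B.1) is at most $\delta u_n\le C$. The second is bounded too, since
$$\mathbb P\Big[\sup_jw_j|Z_j|>t\Big]\le\sum_{j\ge1}\mathbb P[Z^2>ct^2j]\le C/t^2 .$$

If $a>1/2$, we use
$$w_\tau|Z_\tau|\le w_\tau\tau^{1/4}+\sum_{j\ge1}w_j|Z_j|\mathbf 1\{|Z_j|>j^{1/4}\}.$$
The series has bounded expectation by Assumption 2.3, and $w_\tau\tau^{1/4}\le C\sum_{j\le\tau}j^{a-7/4}$. With $y_n=(n+1)^{a-1/2}s_n$, inequality (B.1) gives
$$y_n\le C+C\sum_{j\le n}\big(\delta j^{-1/2}+j^{-5/4}\big)y_{j-1}.$$
The discrete Gronwall inequality yields $y_n\le Ce^{C\delta\sqrt n}\le C$.

This proves the upper bound on $s_n(-\delta)$. The bound on $s_\infty(-\delta)$ follows by taking $n=\lfloor\delta^{-2}\rfloor$.

*Lower bound.* The upper bound for $\delta=0$ implies
$$\mathbb EM_{n\wedge\tau_0}^2\le\sum_{j\le n}w_j^2s_{j-1}(0)\le C\sum_{j\le n}\frac{w_j^2}{\sqrt{V_j}}\le C\sqrt{V_n}. \tag{B.2}$$
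The process $M_{n\wedge\tau_0}^+=M_n\mathbf 1\{\tau_0>n\}$ is a submartingale whose mean at $n=1$ is at least $p_0$. By Cauchy–Schwarz, $p_0^2\le Cs_n(0)\sqrt{V_n}$. Hence $s_n(-\delta)\ge s_n(0)\ge cV_n^{-1/2}$ for every $n$.

For $\delta>0$, the Hájek–Rényi inequality gives
$$\mathbb P[\exists j>n:\ M_j-M_n\le-\delta u_j]\le\delta^{-2}\sum_{j>n}\alpha_j^2\le\frac{C_2}{n\delta^2}.$$
Take $n=\lceil2C_2\delta^{-2}\rceil$. By independence, $s_\infty(-\delta)\ge s_n(0)/2\ge cV_n^{-1/2}$, which has the stated order. ∎

*Proof of Lemma 4.4.* Let $\tau=\tau(\mu+x)\le\tau_0$. Then $xu_n\le M_n$ for all $n<\tau$.

If $a<1/2$, put $M^*=\sup_nM_n^+$, so that $\tau\le1+C(M^*/x)^{1/a}$. The subgaussian maximal inequality gives $\mathbb P[M^*>t]\le e^{-t^2/(2V_\infty)}$, and the claim follows.

If $a=1/2$, then $u_n^2\ge n$ by induction. Hence $x^2\big((T\wedge\tau)-1\big)\le\max_{n\le T\wedge\tau_0}M_n^2$, and Doob's inequality gives
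$$\mathbb E[T\wedge\tau]\le1+4x^{-2}\,\mathbb EM^2_{T\wedge\tau_0}. \tag{B.3}$$
Now apply (B.2).

If $a>1/2$, then Lemma 4.3, Markov's inequality and (B.2) give, for $n\ge1$,
$$s_n(x)\le\min\Big\{s_n(0),\frac{C\sqrt{V_n}}{x^2u_n^2}\Big\}\le Cn^{-\kappa/2}\min\Big\{1,\frac1{nx^2}\Big\}.$$
Replace $\kappa$ by $\kappa'=\min(\kappa,1)>0$ and sum over $n$. This gives $\mathbb E\tau\le Cx^{\kappa'-2}$. ∎

## Appendix C. Useful Lemmas

**Lemma C.1.** *Under Assumption 2.1, for $x,\delta\in(0,1]$ and fixed $\nu\ge0$:*

*(i) $\mathbb E[\Delta;\Delta\le x]\ge cx^{\beta+1}$.*

*(ii) $\mathbb E\min_{i\le m}\Delta_i\asymp m^{-1/\beta}$.*

*(iii) $\mathbb E[\Delta^{-\nu};\Delta>\delta]$ is $O(\delta^{-(\nu-\beta)^+})$ if $\nu\ne\beta$, and $O(\log(2/\delta))$ if $\nu=\beta$.*

*Proof.* In (i), the left side is at least $\lambda x(c_0-C_0\lambda^\beta)x^\beta$, and we take $\lambda$ small. For (ii), integrate the bounds $(1-C_0mx^\beta)^+\le\mathbb P[\min_i\Delta_i>x]\le e^{-c_0mx^\beta}$. For (iii), a dyadic decomposition bounds the left side by a constant times $\sum_{l\ge0:\,2^{-l}>\delta}2^{l(\nu-\beta)}$. ∎

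We also use the following classical results. In the first four, the $Y_j$ are independent and centered, and $S_n=Y_1+\dots+Y_n$.

- *Harris.* Two coordinatewise nondecreasing, square-integrable functions of $(Y_1,\dots,Y_n)$ have nonnegative covariance.
- *Marcinkiewicz–Zygmund.* $\mathbb E|S_n|\ge c\,\mathbb E\big(\sum_{j\le n}Y_j^2\big)^{1/2}$, with $c$ absolute.
- *Hájek–Rényi.* If $0<v_1\le v_2\le\cdots$, then $\mathbb P[\exists n:|S_n|\ge xv_n]\le x^{-2}\sum_j\mathbb EY_j^2/v_j^2$.
- *Subgaussian maximal inequality.* If $\mathbb Ee^{tY_j}\le e^{t^2\sigma_j^2/2}$ for all $t$, then $\mathbb P[\sup_nS_n>x]\le\exp\big(-x^2/(2\sum_j\sigma_j^2)\big)$ for $x>0$.
- *Hardy.* For $w_j\ge0$, $\sum_{n\le N}\big(\frac{w_1+\dots+w_n}n\big)^2\le4\sum_{n\le N}w_n^2$.
- *Nazarov* (see Chernozhukov et al. 2017). If $(\xi_1,\dots,\xi_p)$ is a centered Gaussian vector with all variances at least $\sigma^2$, then $\mathbb P[b<\min_j\xi_j\le b+x]\le(x/\sigma)(\sqrt{2\log p}+2)$ for all $b\in\mathbb R$ and $x>0$.

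## Appendix D. Proofs of §5

### D.1. General $\beta$-regular Priors

*Proof of Proposition 5.1.* Let $K$ be the number of distinct arms pulled. Whether an arm is ever pulled is independent of its mean. So $\overline{\mathrm{BR}}\ge\mathbb EK\,\mathbb E\Delta$, and the probability that some pulled arm has $\Delta_i\le\varepsilon$ is at most $C_0\varepsilon^\beta\,\mathbb EK$. Take $\varepsilon=T^{-1/(\beta+1)}$. Either $\mathbb EK\ge\varepsilon^{-\beta}/(2C_0)$ or $\overline{\mathrm{BR}}\ge T\varepsilon/2$, and both give the first claim.

For Gaussian rewards, let $F_i(x)=\mathbb E[N_i\mid\Delta_i=x]$, and let $S_i$ be the sum of the noise terms in the observed rewards of arm $i$. Differentiating the likelihood gives $|F_i'(x)|=|\mathbb E[N_iS_i\mid\Delta_i=x]|$. Since $\mathbb E[S_i^2\mid\Delta_i=x]=F_i(x)$ and $N_i^2\le TN_i$, Cauchy–Schwarz gives $|F_i'|\le\sqrt TF_i$.

Thus $F=\sum_iF_i$ varies by a factor of at most $e$ on $[0,\varepsilon]$, where now $\varepsilon=T^{-1/2}$. By Lemma C.1(i),
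$$\mathbb E[\Delta F(\Delta);\Delta\le\varepsilon]\ge c\varepsilon\,\mathbb E[F(\Delta);\Delta\le\varepsilon].$$
The same inequality is immediate on $\{\Delta>\varepsilon\}$. Hence $\overline{\mathrm{BR}}=\mathbb E[\Delta F(\Delta)]\ge c\varepsilon\,\mathbb EF(\Delta)=c\sqrt T$. ∎

*Proof of Theorem 5.2(a).* Apply Lemma 4.3 with $\delta=x/2$ to the arms with $\Delta\le x/2$. This gives
$$\mathbb P[\tau(1-x)>T]\ge cx^{\beta+\kappa},\qquad x\in(0,1]. \tag{D.1}$$
Put $\nu=1/a-1$ if $a<1/2$, and $\nu=(2-2a)^+$ if $a>1/2$. In both cases $\max(\beta,\nu)+\kappa=\rho-1$. By (4.1), (D.1) and Lemma 4.4,
$$\overline{\mathrm{BR}}\le T\delta+CTm^{-1/(\beta+\kappa)}+Cm\,\mathbb E[\Delta^{-\nu};\Delta>\delta].$$
Take $\delta=T^{-1/\rho}$, so that $m=\lceil\delta^{-(\beta+\kappa)}\rceil$. The first two terms are $O(T\delta)$. If $\nu\ne\beta$, Lemma C.1(iii) bounds the third by $C\delta^{1-\rho}=CT\delta$.

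If $\nu=\beta$, there is an extra factor $\log T$. This happens only when $\rho=1/a=\beta+1$ or $\rho=\beta+2a=2$, and then two terms attain the maximum. ∎

*Proof of Theorem 5.2(b).* The case $\beta=1$ was proved in §A.2. Otherwise, use (A.4) and Lemma C.1(iii) with $\delta=(L/T)^{1/\max(2,\beta+1)}$ and $m=\lceil\sqrt L\,\delta^{-\beta}\rceil$. All three terms are $O(T\delta)$. ∎

*Proof of Theorem 5.2(c).* Proposition 5.1 covers $\rho=\beta+1$, and also $\rho=2$ for Gaussian rewards. Two cases remain.

*Case 1: $a>1/2$ and $\rho=\beta+\kappa+1$.* Put $\delta=m^{-1/(\beta+\kappa)}$. If $\delta<T^{-1/\rho}$, then $m>T^{1-1/\rho}$, and the initial pulls alone cost $m\,\mathbb E\Delta$.

Otherwise, take $\theta=1-\delta$ in (4.2). By (D.1), each arm has $\tau(\theta)>T$ with probability at least $c/m$. So $\mathbb E[T\wedge\sum_i\tau_i(\theta)]\ge c_2T$ for a constant $c_2>0$.

On the other hand, $\tau(\theta)\le\tau(\mu-\delta)$ for every $\mu$. By Lemma 4.3,
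$$\mathbb E_\mu[T\wedge\tau(\theta)]\le1+C\sum_{n=1}^T\big(\delta^\kappa+n^{-\kappa/2}\big)\le CT\delta^\kappa .$$
The last step uses $n^{-\kappa/2}\le n^{-\kappa/\rho}$, $\kappa<\rho$ and $\delta\ge T^{-1/\rho}$.

With $\varepsilon=\lambda\delta$, the subtracted term in (4.2) is therefore at most $C\lambda^\beta T$. A small constant $\lambda$ gives $\overline{\mathrm{BR}}\ge cT\delta\ge cT^{1-1/\rho}$.

*Case 2: $a<1/2$ and $\rho=1/a$.* If $m<T^{\beta/\rho}$, then Lemma C.1(ii) gives $\overline{\mathrm{BR}}\ge T\,\mathbb E\min_{i\le m}\Delta_i\ge cT^{1-1/\rho}$.

Otherwise, define $\eta$ by $m\eta^\beta=T\eta^\rho$. Then $T^{-1/\rho}\le\eta\le1$. Take $\theta=1+\eta$ and $\varepsilon=\lambda\eta$ in (4.2). Since $\tau(\theta)\le\tau(\mu+\eta)$, Lemma 4.4 bounds the subtracted term by $Cm(\lambda\eta)^\beta\eta^{-\rho}=C\lambda^\beta T$.

To bound the first term from below, let $\tau'=\inf\{n\ge1:M_n\le p_0/2\}$. The submartingale $(M_{n\wedge\tau'}-p_0/2)^+$, $n\ge1$, has mean at least $p_0/2$ and second moment at most $V_\infty$. It vanishes on $\{\tau'\le n\}$. By Cauchy–Schwarz, $\mathbb P_\mu[\tau'=\infty]\ge p_0^2/(4V_\infty)$.

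Let $B$ count the selected arms with $\Delta\le\eta$ and $\tau'=\infty$. Such an arm has $Q_n>1-\eta+p_0/(2u_n)$ for all $n$, and hence $\tau(\theta)\ge c\eta^{-\rho}$. The variable $B$ is binomial with $\mathbb EB\ge cT\eta^\rho\ge c$. By the Paley–Zygmund inequality, $B\ge\mathbb EB/2$ with probability at least $c$. Thus $\mathbb E[T\wedge\sum_i\tau_i(\theta)]\ge c_2T$ for a constant $c_2>0$.

A small constant $\lambda$ now gives $\overline{\mathrm{BR}}\ge cT\eta\ge cT^{1-1/\rho}$. ∎

### D.2. Fixed Instances and the Estimator of §5.3

*Proof of Theorem 5.3.* By Lemma 4.3, outside an event of probability at most $\exp(-ck_\varepsilon/\sqrt L)$, some arm $j$ with $d_j\le\varepsilon$ has $\tau_j(\mu_j)>T$. If $d_i>2\varepsilon$, then $\mu_i+d_i/2<\mu_j$, so Lemma 4.1 gives $N_i\le T\wedge\tau_i(\mu_i+d_i/2)$. Apply Lemma 4.4 to these arms. The other arms contribute at most $2\varepsilon T$, and the regret on the exceptional event is at most $T$. ∎

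*Proof of Proposition 5.4.* Let
$$Y=\sup_{n\ge2}\frac{|Z_2+\dots+Z_n|}{(n-1)r_n}.$$
The subgaussian maximal inequality on the blocks $2^l\le n-1<2^{l+1}$ gives $\mathbb P[Y>y]\le2\sum_{l\ge0}(l+2)^{-cy^2}$. So $\mathbb EY^2$ is bounded by an absolute constant, and we can choose $A$ with $\mathbb P[Y<Ap_0/2]\ge1/2$.

Assumption 2.2 and Cauchy–Schwarz give $\mathbb P[Z_1\ge p_0/2]\ge p_0^2/4$. These two events are independent, and on their intersection $Q_n>\mu$ for all $n$. Hence $\mathbb P[\tau(1-x)>T]\ge cx$.

Also $Q_n-\mu\le(A|Z_1|+Y)r_n$ for $n\ge2$, so
$$T\wedge\tau(\mu+x)\le2+(A|Z_1|+Y)^2x^{-2}\log\log(T+15).$$
Now (4.1) with $\delta=1/T$ and Lemma C.1(iii) give $\overline{\mathrm{BR}}\le C(T/m+m\log T\log\log T)$. The stated choice of $m$ completes the proof. ∎
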